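\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bN}{\mathbf{N}}
\DeclareMathOperator{\arccot}{arccot}
\title{\bf When Does a Stackelberg Game of Backward Stochastic Differential Equations Obey the Comparison Theorem?\\ The Scalar Linear-Quadratic Case}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad This paper asks whether a larger terminal goal requires a larger initial reserve in a Stackelberg game of backward stochastic differential equations (BSDEs). The game is linear-quadratic, with scalar state and noise, unconstrained controls, nonnegative state weights and deterministic $C^1$ coefficients. The answer is always yes for Nash play, but not for Stackelberg play. A necessary and sufficient condition is first proved when the coefficient of the martingale integrand in the driver never vanishes and both players penalize this integrand. Then the constant coefficient case is classified completely. Comparison holds for all horizons exactly when one algebraic identity holds. Otherwise it holds precisely up to a finite critical horizon, and whether this horizon is positive is decided by an explicit condition involving the number $4/\sqrt3-2$. For some data, even the reserve for a sure unit payment changes sign infinitely often as the horizon grows. Finally, in a consumption game with constant market coefficients, a nonzero risk premium and portfolio penalties for both players, the reserve is shown to be an arbitrage-free price if and only if the leader discounts at least as fast as the follower.

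\section{Introduction}

In a Stackelberg game one player commits to a strategy and the other replies to it. Bagchi and Ba\c{s}ar \cite{BB81} treated a stochastic linear-quadratic (LQ) game of this type. Yong \cite{Yong02} allowed random coefficients and controlled diffusion, and decoupled the leader's optimality system by stacking its variables.

Since Pardoux and Peng \cite{PP90}, BSDEs have become a standard model for the capital needed to reach a random goal $\xi$. This use rests on the comparison theorem: for a scalar BSDE with a Lipschitz driver, $\xi\geq\xi'$ implies $y(0)\geq y'(0)$. It is what makes $y(0)$ an arbitrage-free price; see El Karoui et al. \cite{EPQ97}. Wu \cite{Wu99} and Wu and Xu \cite{WX09} gave sufficient conditions for comparison in coupled forward-backward equations (FBSDEs). Hu and Peng \cite{HP06} characterized the multidimensional BSDEs which preserve the order of all components at all times. A related sign problem occurs in quadratic hedging. There the variance-optimal martingale measure can be signed (Schweizer \cite{Sch96}), although it is positive for continuous prices (Delbaen and Schachermayer \cite{DS96}).

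Lim and Zhou \cite{LZ01} solved the LQ control problem of BSDEs, and Yu and Ji \cite{YJ08} considered the corresponding Nash game. Zheng and Shi \cite{ZS19} studied the Stackelberg game. They represented its equilibrium through Riccati equations, and computed the initial wealth reserve of two agents who share a terminal goal. They later added partial information \cite{ZS19b}. Feng et al. \cite{FHH22} allowed random coefficients and let the leader choose the terminal value under constraints. These works concern existence and representation of the equilibrium. To our knowledge, it has not been asked whether the equilibrium reserve still obeys the comparison theorem. The criterion of \cite{HP06} does not decide this, because the question involves one component of a two-dimensional backward equation, at one time.

We answer the question for the game of \cite{ZS19} with scalar state and noise and deterministic $C^1$ coefficients. Write $C$ for the coefficient of $z$ in the driver, and $Q_i,S_i$ for the weights of player $i$ on $y^2,z^2$. Player 1 is the follower. The contributions are as follows.
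(1) When $C$ never vanishes and $S_1,S_2>0$, comparison is equivalent to explicit pointwise inequalities on the solution of a Riccati equation (Theorem 3.2). For Nash play it always holds (Proposition 3.1), so any failure is caused by the hierarchy.
(2) For constant coefficients, comparison holds for every horizon if and only if $C(Q_1S_2-Q_2S_1)=0$. Otherwise it holds exactly up to a finite horizon $T^*$, and we determine when $T^*>0$ (Theorem 4.1).
(3) For suitable constant coefficients, the reserve for $\xi=1$ changes sign infinitely often as the horizon grows (Theorem 4.2).
(4) We add discounting and positive portfolio penalties to the consumption game of \cite{ZS19}. With constant market coefficients and a nonzero risk premium, comparison holds if and only if the leader's discount rate is at least the follower's (Theorem 5.1).

The method is to write the reserve as $\E[\rho\xi]$, where $\rho$ is a coordinate of a planar linear diffusion, and to find the directions which this diffusion can reach. Passing to the angle of a linear diffusion goes back to Khasminskii \cite{Kh67}, and studying it by the support theorem \cite{SV72} is familiar from the theory of Lyapunov exponents \cite{AKO86}. The step specific to the game is identity \eqref{key}, which evaluates the drift of the angle on the lines where its noise vanishes.

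Section 2 states the problem. Section 3 constructs $\rho$ and proves the criterion. Section 4 treats constant coefficients, and Section 5 the consumption game. Section 6 contains some closing comments.

\section{Problem Formulation}

Let $T>0$, and let $W$ be a one-dimensional Brownian motion with augmented filtration $(\mathcal F_t)$. We write $L^2_{\mathcal F_T}$ for the real square integrable $\mathcal F_T$-measurable variables, and $\mathcal U$ for the $\R^k$-valued adapted square integrable processes. A prime on a function of time denotes $d/dt$. We put $\tau=T-t$, and a dot denotes $d/d\tau=-d/dt$. The time variable is usually omitted.

For $\xi\in L^2_{\mathcal F_T}$, a control $u_1\in\mathcal U$ of the follower and a control $u_2\in\mathcal U$ of the leader, the real-valued state $(y,z)$ solves
\begin{equation}\label{state}
-dy=(Ay+Cz+B_1u_1+B_2u_2)\,dt-z\,dW,\qquad y(T)=\xi .
\end{equation}
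The cost functionals are
\begin{equation}\label{cost}
J_i(u_1,u_2;\xi)=\frac12\E\bigg\{\int_0^T\big[Q_iy^2+S_iz^2+\langle R_iu_i,u_i\rangle\big]dt+G_iy(0)^2\bigg\},\qquad i=1,2.
\end{equation}
The following assumption is made throughout.

\medskip\noindent{\bf (L1)} The functions $A,C,B_i,Q_i,S_i,R_i$ are deterministic and $C^1$ on $[0,T]$. Moreover $Q_i,S_i,G_i\geq0$, the matrices $R_i(t)$ are positive definite, and $N_i:=B_iR_i^{-1}B_i^\top>0$ on $[0,T]$.

\medskip
The functional $J_1$ is quadratic and uniformly convex in $u_1$. It therefore has a unique minimizer $\Gamma(u_2,\xi)$, which is bounded and linear in $(u_2,\xi)$. The functional $u_2\mapsto J_2(\Gamma(u_2,\xi),u_2;\xi)$ is then uniformly convex, with a unique minimizer $\bar u_2$. The Stackelberg equilibrium is $(\Gamma(\bar u_2,\xi),\bar u_2)$.

\begin{definition}
The reserve $V(\xi)$ is the value of $y(0)$ at the Stackelberg equilibrium. We say that comparison holds if $V(\xi)\geq V(\xi')$ whenever $\xi,\xi'\in L^2_{\mathcal F_T}$ and $\xi\geq\xi'$ a.s. It is strict if, in addition, $V(\xi)=V(\xi')$ then forces $\xi=\xi'$ a.s.
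\end{definition}

\section{The general problem}

\subsection{The kernel of the reserve}

To a pair $w=(w_1,w_2)$ we attach the matrix $\mathbf w=\begin{pmatrix}0&w_1\\w_1&w_2\end{pmatrix}$. This defines $\bQ,\bS,\bG,\bN$. Consider the Riccati equation
\begin{equation}\label{ric}
\dot\Pi=2A\Pi-\Pi\bQ\Pi+C^2(I+\Pi\bS)^{-1}\Pi+\bN,\qquad \Pi(T)=0.
\end{equation}
It plays the role of the leader's first Riccati equation in \cite{ZS19}, but keeps the follower's adjoint process as a variable. Write
\[
\Pi=\begin{pmatrix}-a&b\\b&c\end{pmatrix},\qquad \delta=b^2+ac,\qquad D=\det(I+\Pi\bS)=1+2bS_1+cS_2+\delta S_1^2,
\]
\[
E_i=Q_i+\frac{C^2S_i}{D},\qquad \mu=2A+\frac{C^2}{D}-2bQ_1-cQ_2 .
\]
Since $(I+\Pi\bS)^{-1}\Pi=(\Pi-\delta\operatorname{adj}\bS)/D$, equation \eqref{ric} reads
\begin{equation}\label{abc}
\dot a=\mu a+E_2\delta,\qquad \dot b=\mu b+E_1\delta+N_1,\qquad \dot c=\mu c+N_2 .
\end{equation}
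Consequently
\begin{equation}\label{delta}
\dot\delta=\Big[4A+C^2\frac{2+2bS_1+cS_2}{D}-2bQ_1-cQ_2\Big]\delta+2N_1b+N_2a .
\end{equation}

\begin{lemma}
Under {\bf (L1)}, equation \eqref{ric} has a unique solution on $[0,T]$. For $t<T$ we have $a\geq0$, $b>0$, $c>0$ and $D\geq1$.
\end{lemma}
\begin{proof}
Work on the maximal interval ending at $T$ on which the solution exists with $D>0$. There $E_i\geq0$, and \eqref{abc} gives $c>0$ for $t<T$. From $\dot a=(\mu+cE_2)a+E_2b^2$ we get $a\geq0$. Hence $\delta\geq0$, then $b>0$, and then $D\geq1$. Now $\mu\leq2A+C^2$, the $E_i$ are bounded, the fraction in \eqref{delta} is at most $2$, and $2b\leq1+\delta$. Thus $\dot a+\dot c+\dot\delta\leq K(1+a+c+\delta)$ for a constant $K$, and the solution extends to $[0,T]$.
\end{proof}

Note that $\det(I+\bG\Pi)=1+2bG_1+cG_2+\delta G_1^2\geq1$. With $e_2=(0,1)^\top$, let $v=(v_1,v_2)^\top$ solve
\begin{equation}\label{v}
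dv=(AI-\bQ\Pi)v\,dt+C(I+\bS\Pi)^{-1}v\,dW,\qquad v(0)=(I+\bG\Pi(0))^{-1}e_2 .
\end{equation}
The next proof uses the stacking of \cite{Yong02,ZS19} and the decoupling of \cite{LZ01}.

\begin{theorem}
Under {\bf (L1)}, $V(\xi)=\E[\rho\xi]$ for all $\xi\in L^2_{\mathcal F_T}$, where $\rho=v_2(T)$. Hence comparison holds if and only if $\rho\geq0$ a.s., and it is strict if and only if $\rho>0$ a.s.
\end{theorem}
\begin{proof}
We first solve, for $X=(x,q)^\top$, $Y=(p,y)^\top$ and $Z=(\zeta,z)^\top$, the FBSDE
\begin{equation}\label{ham}
\left\{\begin{aligned}
dX&=(AX+\bQ Y)\,dt+(CX+\bS Z)\,dW,& X(0)&=\bG Y(0),\\
-dY&=(AY+CZ-\bN X)\,dt-Z\,dW,& Y(T)&=\xi e_2 .
\end{aligned}\right.
\end{equation}
Let $(\phi,\eta)$ solve the linear BSDE
\[
-d\phi=\big[(AI-\Pi\bQ)\phi+C(I+\Pi\bS)^{-1}\eta\big]dt-\eta\,dW,\qquad\phi(T)=\xi e_2 .
\]
Substitute $Y=\phi-\Pi X$ and $Z=(I+\Pi\bS)^{-1}(\eta-C\Pi X)$ in the forward equation, and solve it from $X(0)=\bG(I+\Pi(0)\bG)^{-1}\phi(0)$. By It\^o's formula and \eqref{ric}, this gives a solution of \eqref{ham} with $Y(0)=(I+\Pi(0)\bG)^{-1}\phi(0)$. The process $v^\top\phi$ is a martingale, so
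$y(0)=v(0)^\top\phi(0)=\E[v_2(T)\xi]$.

The pair $(y,z)$ is the state for $u_1=-R_1^{-1}B_1^\top x$ and $u_2=-R_2^{-1}B_2^\top q$. It remains to check that these controls form the equilibrium. For two state pairs write
$\langle y,\hat y\rangle_i=\E\int_0^T(Q_iy\hat y+S_iz\hat z)dt+G_iy(0)\hat y(0)$.
Let $(\hat y,\hat z)$ solve \eqref{state} with terminal value $0$ and controls $(\hat u_1,\hat u_2)$, and put $f=B_1\hat u_1+B_2\hat u_2$. It\^o's formula for $x\hat y$ and $q\hat y$ gives
\begin{equation}\label{dual}
\langle y,\hat y\rangle_1=\E\int_0^Txf\,dt,\qquad
\langle y,\hat y\rangle_2+\langle p,\hat y\rangle_1=\E\int_0^Tqf\,dt .
\end{equation}
The first identity with $\hat u_2=0$ shows that $u_1=\Gamma(u_2,\xi)$. Next take any $\hat u_2$ and $\hat u_1=\Gamma(\hat u_2,0)$. The pair $(p,\zeta)$ is the state with terminal value $0$ and controls $(-R_1^{-1}B_1^\top q,0)$. The first order condition for $\hat u_1$ in this direction is $\langle p,\hat y\rangle_1=\E\int_0^TqB_1\hat u_1dt$. By \eqref{dual}, the derivative of the leader's cost in the direction $\hat u_2$ is
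\[
\langle y,\hat y\rangle_2+\E\int_0^T\langle R_2u_2,\hat u_2\rangle dt=\E\int_0^T\langle B_2^\top q+R_2u_2,\hat u_2\rangle dt=0 .
\]
By convexity, $u_2=\bar u_2$.
\end{proof}

\subsection{The criterion for comparison}

The process $v$ never vanishes, so $v=|v|(\sin\theta,\cos\theta)^\top$ for a continuous real process $\theta$. The sign of $\rho$ is that of $\cos\theta(T)$. For a pair $w$ define
\begin{equation}\label{Phi}
\Phi_w(t,\theta)=w_1(a\sin^2\theta+c\cos^2\theta)-w_2\sin\theta\,(b\sin\theta+c\cos\theta).
\end{equation}
This is the angular velocity of the vector field $v\mapsto\mathbf w\Pi v$. We have
$(I+\bS\Pi)^{-1}=[(1+\operatorname{tr}\bS\Pi)I-\bS\Pi]/D$, and the square of this matrix is again a combination of $I$ and $\bS\Pi$. The Stratonovich form of \eqref{v} therefore yields
\begin{equation}\label{angle}
d\theta=\big[-\Phi_Q(t,\theta)+g(t)\Phi_S(t,\theta)\big]dt-\frac CD\,\Phi_S(t,\theta)\circ dW
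\end{equation}
with a deterministic $C^1$ function $g$. With $b,c$ evaluated at $t=0$, the initial angle is
\begin{equation}\label{theta0}
\theta_0=-\arctan\frac{cG_1}{1+bG_1}\in\Big(-\arctan\frac cb,\ 0\Big].
\end{equation}
Hence, for $w_1,w_2\geq0$,
\begin{equation}\label{start}
\Phi_w(0,\theta)\geq0\ \text{ on }[\theta_0,0],\quad\text{with strict inequality if }w_1>0 .
\end{equation}

A \emph{controlled path} is a solution on $[0,T]$ of
\begin{equation}\label{path}
\theta'=-\Phi_Q(t,\theta)+h(t)\Phi_S(t,\theta),\qquad\theta(0)=\theta_0,
\end{equation}
where $h$ is bounded and piecewise continuous. A point $(t,\theta)$ is \emph{reachable} if a controlled path passes through it. On a compact time interval, every $C^1$ curve along which $\Phi_S\neq0$ solves the differential equation in \eqref{path} for a suitable $h$.

We use the support theorem of Stroock and Varadhan \cite{SV72} in the following form. Let $f_0(t,\theta)$ and $f_1(t,\theta)$ be trigonometric polynomials in $\theta$ with coefficients that are $C^1$ in $t$. Then the support in $C[0,T]$ of the solution of $d\theta=f_0dt+f_1\circ dW$ is the closure of the set of solutions of $\theta'=f_0+hf_1$ with the same initial value and $h$ as above.

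\begin{lemma}
Let {\bf (L1)} hold, and let $C(t)\neq0$ on $[0,T]$.

{\rm(i)} Comparison holds if and only if $\cos\theta(T)\geq0$ for every controlled path. It is strict if all controlled paths end in a fixed compact subset of $(-\pi/2,\pi/2)$.

{\rm(ii)} Let $\theta_\pm$ be continuous on $(t_0,T]$ and $C^1$ on $(t_0,T)$, with $\theta_-<\theta_+<\theta_-+\pi$ and $|\theta_\pm(T)|<\pi/2$. Suppose that for $t\in(t_0,T)$ the zeros of $\Phi_S(t,\cdot)$ are exactly $\theta_\pm(t)+\pi\mathbb Z$. Put
\[
I_\pm=\pm\big[\theta_\pm'+\Phi_Q(t,\theta_\pm)\big].
\]
Suppose that a point of the strip $\{\theta_-<\theta<\theta_+\}$ is reachable at a time $t_1>t_0$, and that $I_+$ or $I_-$ is negative at a time $t_2\in(t_1,T)$. Then comparison fails.
\end{lemma}
\begin{proof}
Since $C/D\neq0$, the support of the solution of \eqref{angle} is the closure of the set of controlled paths. This and Theorem 3.1 give (i).

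For (ii), let $I_+(t_2)<0$. The solution of $\theta'=-\Phi_Q$ through $(t_2,\theta_+(t_2))$ crosses the graph of $\theta_+$ transversally from below. Just before $t_2$ it lies in the given strip, and just after $t_2$ it lies in the strip $\{\theta_+<\theta<\theta_-+\pi\}$. In either strip $\Phi_S\neq0$, so we can steer from any point to any later point before time $T$. Thus a point of the second strip is reachable.

Fix $\theta^*\in(\pi/2,\theta_-(T)+\pi)$, so that $\cos\theta^*<0$. For all $t_3<T$ close to $T$, the point $(t_3,\theta^*)$ lies in the second strip and is reachable. Take $h=0$ after $t_3$. As $\Phi_Q$ is bounded, $\cos\theta(T)<0$ if $T-t_3$ is small. The case $I_-(t_2)<0$ is symmetric.
\end{proof}

The criterion needs one more assumption.

\medskip\noindent{\bf (L2)} $C(t)\neq0$, $S_1(t)>0$ and $S_2(t)>0$ for all $t\in[0,T]$.

\medskip\noindent Under {\bf (L2)} set
\[
\sigma=\frac{S_1}{S_2},\qquad\kappa=Q_1-\sigma Q_2,\qquad\omega=\frac{b-\sigma a}{c}.
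\]
By \eqref{abc}, $\omega$ extends continuously to $T$, and
\begin{equation}\label{omega}
c\dot\omega=N_1-N_2\omega+\kappa\delta+\sigma'a,\qquad\omega(T)=N_1(T)/N_2(T).
\end{equation}
Where $1+4\sigma\omega>0$, define
\[
\Lambda=\sqrt{1+4\sigma\omega},\qquad s_\pm=\frac{1\pm\Lambda}{2\sigma},\qquad\ell_\pm=b+cs_\pm .
\]
The numbers $s_\pm$ are the roots of $\sigma s^2-s-\omega$. It follows that
\begin{equation}\label{ell}
\ell_\pm=\sigma(a+cs_\pm^2),\qquad\ell_++\ell_-=2b+\frac c\sigma,\qquad\ell_+\ell_-=\delta,\qquad\ell_+-\ell_-=\frac{c\Lambda}\sigma .
\end{equation}
In particular $\ell_+>\ell_->0$ for $t<T$, and $S_1\ell_\pm$ are the eigenvalues of $\bS\Pi$.

\begin{theorem}
(Necessary and Sufficient Condition for Comparison) Under {\bf (L1)} and {\bf (L2)}, comparison holds if and only if, for every $t\in[0,T)$ and both signs,
\begin{equation}\label{crit}
1+4\sigma\omega>0\qquad\text{and}\qquad
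\Theta_\pm:=\kappa\ell_\pm^2+\frac{\sigma'}{\sigma}\,\ell_\pm+N_1-N_2\omega\geq0 .
\end{equation}
In that case it is strict. The condition does not involve $G_1$ or $G_2$.
\end{theorem}
\begin{proof}
With $s=\cot\theta$ we have $\Phi_S=cS_2\sin^2\theta\,(\sigma s^2-s-\omega)$, while $\Phi_S(t,0)=cS_1>0$ for $t<T$. Where $1+4\sigma\omega>0$, put
\[
\theta_+=\arccot s_+\in(0,\pi),\qquad\theta_-=\arccot s_--\pi\in(-\pi,0).
\]
Then $\theta_+<\theta_-+\pi$, and for $t<T$ the zeros of $\Phi_S$ are $\theta_\pm+\pi\mathbb Z$. Since $\omega(T)>0$, we have $s_-(T)<0<s_+(T)$, and so $|\theta_\pm(T)|<\pi/2$.

By \eqref{Phi} and \eqref{ell}, $\Phi_Q(t,\theta_\pm)=\sin^2\theta_\pm\cdot\kappa\ell_\pm/\sigma$. Therefore
\begin{equation}\label{I}
I_\pm=\pm\sin^2\theta_\pm\Big(\frac{\kappa\ell_\pm}\sigma-s_\pm'\Big).
\end{equation}
Differentiating the equation for $s_\pm$ gives $\mp\Lambda s_\pm'=\dot\omega+\sigma's_\pm^2$. Using \eqref{ell} and \eqref{omega}, we obtain
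\begin{equation}\label{key}
\frac{c\Lambda I_\pm}{\sin^2\theta_\pm}=\kappa(\ell_\pm^2-\delta)+c\dot\omega+\sigma'cs_\pm^2=\Theta_\pm .
\end{equation}

Suppose that \eqref{crit} holds. By \eqref{start}, $\theta_-(0)<\theta_0<\theta_+(0)$. Along a controlled path, the distances $d_+=\theta_+-\theta$ and $d_-=\theta-\theta_-$ satisfy
$d_\pm'\geq I_\pm-K|d_\pm|\geq-K|d_\pm|$ on $[0,T)$, where $K$ is a Lipschitz constant for \eqref{path}. They stay nonnegative, so the path ends in $[\theta_-(T),\theta_+(T)]$. Lemma 3.2(i) gives strict comparison.

Conversely, suppose that comparison holds. By \eqref{start} and $\Phi_S(t,0)>0$, the point $(t,0)$ is reachable for every $t\in(0,T)$. Let
\[
t_0=\inf\{t\in[0,T]:\ 1+4\sigma\omega>0\text{ on }[t,T]\}<T .
\]
Lemma 3.2(ii) forces $I_\pm\geq0$ on $(t_0,T)$. By \eqref{I},
\[
(s_+-s_-)'\leq\frac{\kappa c}{\sigma}(s_+-s_-)\quad\text{on }(t_0,T).
\]
Integrating back from $T$, we see that $s_+-s_-=\Lambda/\sigma$ is bounded away from zero on $(t_0,T]$. Thus $1+4\sigma\omega>0$ at $t_0$ too, and hence $t_0=0$. Now \eqref{key} and continuity give \eqref{crit} on $[0,T)$.
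\end{proof}

No such condition arises if the same players move simultaneously. We include the short argument, which is the usual decoupling of the Nash system; compare \cite{LZ01,YJ08}.

\begin{proposition}
Under {\bf (L1)}, there is a square integrable $\rho^N>0$, independent of $\xi$, such that $y(0)=\E[\rho^N\xi]$ at every open-loop Nash equilibrium of \eqref{state}--\eqref{cost}.
\end{proposition}
\begin{proof}
At a Nash equilibrium $u_i=-R_i^{-1}B_i^\top x_i$, where $dx_i=(Ax_i+Q_iy)dt+(Cx_i+S_iz)dW$ and $x_i(0)=G_iy(0)$. Write $P\cdot w=P_1w_1+P_2w_2$. The solution of
\[
\dot P_i=\Big(2A+\frac{C^2}{1+P\cdot S}-P\cdot Q\Big)P_i+N_i,\qquad P_i(T)=0,\qquad i=1,2,
\]
is nonnegative and satisfies $\dot P_i\leq(2A+C^2)P_i+N_i$, so it exists on $[0,T]$. By It\^o's formula, $\phi=y+P\cdot x$ solves the scalar BSDE
\[
-d\phi=\Big[(A-P\cdot Q)\phi+\frac{C\eta}{1+P\cdot S}\Big]dt-\eta\,dW,\qquad\phi(T)=\xi .
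\]
The kernel of this equation is a stochastic exponential, hence positive. Finally, $\phi(0)=(1+P(0)\cdot G)y(0)$.
\end{proof}

\section{The constant coefficient problem}

In this section all coefficients are constant and $T$ varies. Then $a,b,c$ are functions of $\tau\in[0,\infty)$ which do not depend on $T$. We do not assume {\bf (L2)}. Put
\[
\Delta=Q_1S_2-Q_2S_1,\qquad\gamma=\frac{N_2S_2}{N_1S_1}\quad(\gamma=\infty\text{ if }S_1=0),\qquad\gamma^*=\frac4{\sqrt3}-2 .
\]
Multiplying $J_i$ by $N_i$ does not change the equilibrium, the sign of $\Delta$, or $\gamma$. In the proofs we therefore take $N_1=N_2=1$. For a constant pair $w$, \eqref{abc} then gives
\begin{equation}\label{H}
\dot H_w=\mu H_w+(w_2E_1-w_1E_2)\delta,\qquad\text{where }H_w=w_2(b-c)-w_1a .
\end{equation}
If $S_1,S_2>0$ and $\Delta\neq0$, then $\sigma=1/\gamma$ and $\kappa=\Delta/S_2$, and we set
\[
\psi=\frac{\omega-1}{\kappa}=\frac{H_S}{c\Delta}.
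\]
As $\dot H_S=\mu H_S+\Delta\delta$, we have $\psi>0$ for $\tau>0$. Equations \eqref{omega} and \eqref{crit} become
\begin{equation}\label{psi}
c\dot\psi=\delta-\psi,\qquad\Theta_\pm=\kappa(\ell_\pm^2-\psi).
\end{equation}

\subsection{The critical horizon}

\begin{lemma}
Let $N_1=N_2=1$, $S_1>0$ and $\Delta>0$. Then $a,b,c$ are bounded on $[0,\infty)$ by a constant depending only on $A,C,Q_1$ and $\gamma$.
\end{lemma}
\begin{proof}
Here $Q_1,S_2>0$, and $H_S\geq0$ means $c+a/\gamma\leq b$. Hence $c\leq b$, $a\leq\gamma b$ and $b^2\leq\delta\leq(1+\gamma)b^2$. By \eqref{delta},
\[
\dot\delta\leq(4|A|+2C^2)\delta+(2+\gamma)\delta^{1/2}-2Q_1(1+\gamma)^{-1/2}\delta^{3/2}.
\]
The right side is negative for large $\delta$, and the claim follows.
\end{proof}

\begin{theorem}
Let {\bf (L1)} hold with constant coefficients.

{\rm(i)} If $C\Delta=0$, strict comparison holds for every $T>0$.

{\rm(ii)} If $C\Delta\neq0$, there is $T^*\in[0,\infty)$, independent of $G_1,G_2$, such that strict comparison holds for $0<T\leq T^*$ and comparison fails for $T>T^*$.

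{\rm(iii)} In case {\rm(ii)}, $T^*>0$ if and only if $\Delta>0$ and one of the following holds:
\[
\gamma<\gamma^*,\qquad\text{or}\qquad\gamma=\gamma^*\ \text{ and }\ 2A+C^2>0 .
\]
\end{theorem}
\begin{proof}
\emph{Step 1: $C\Delta=0$.} If $C=0$, then \eqref{ric} and \eqref{v} do not involve $S$, and we may replace $S$ by $0$. So assume $\Delta=0$. Then $Q$, $S$ and $E$ are multiples of one nonzero pair $w$ with $w_1,w_2\geq0$. By \eqref{H}, $H_w=0$, and so
\[
\Phi_w=c\,\big(w_1\cos^2\theta-w_2\sin\theta\cos\theta-w_2\sin^2\theta\big).
\]
The bracket does not depend on time. It is nonnegative at $\theta_0$ by \eqref{start}, and nonpositive at $\pm\pi/2$. It thus has a zero in $[-\pi/2,\theta_0]$ and a zero in $[\theta_0,\pi/2]$. These zeros are constant solutions of \eqref{angle}. Solutions of a scalar Lipschitz SDE that start apart never meet. Hence $|\theta(T)|<\pi/2$ a.s., which proves (i).

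From now on $C\Delta\neq0$.

\emph{Step 2: $S_2=0$.} Then $S_1,Q_2>0$ and $\Delta<0$. By \eqref{abc}, $a>0$ for $t<T$, so $\Phi_S>0$ on $[0,T)\times\R$. Steer to $\theta=\pi$ at a time close to $T$, and then take $h=0$. By Lemma 3.2(i), comparison fails for every $T$. Thus $T^*=0$.

\emph{Step 3: $S_1=0$.} Then $Q_1,S_2>0$ and $\gamma=\infty$. The zeros of $\Phi_S$ modulo $\pi$ are $\theta_+=0$ and $\theta_-=-\arctan(c/b)$, and $\theta_-(T)=-\pi/4$. By \eqref{theta0} and $\Phi_Q(0,0)>0$, the path with $h=0$ lies strictly between them at small positive times. With $s_-=-b/c$, \eqref{abc} gives
\[
\frac{I_-}{\sin^2\theta_-}=s_-'-\frac{Q_1\delta}{c}=\frac{c-b}{c^2}.
\]
This is negative for $t<T$, because $\dot b-\dot c=\mu(b-c)+Q_1\delta$. By Lemma 3.2(ii), $T^*=0$.

\emph{Step 4: $S_1,S_2>0$.} Theorem 3.2 applies. Its condition is imposed for $\tau\in(0,T]$ on functions of $\tau$ alone. Put $\alpha=2A+C^2$. Near $\tau=0$ the functions $a,b,c$ are analytic, with $a=O(\tau^3)$ and $b,c=\tau+\alpha\tau^2/2+O(\tau^3)$. So $\psi$ is analytic too. Let $\lambda_-<1<\lambda_+$ be the roots of $\lambda^2-(2+\gamma)\lambda+1$. From \eqref{ell} and \eqref{psi},
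\begin{equation}\label{exp}
\ell_\pm^2=\lambda_\pm^2(\tau^2+\alpha\tau^3)+O(\tau^4),\qquad\psi=\frac{\tau^2}3+\frac{\alpha\tau^3}6+O(\tau^4).
\end{equation}
If $\Delta<0$, then $\Theta_+<0$ for small $\tau>0$, and $T^*=0$.

Let $\Delta>0$. Then $\omega\geq1$, and \eqref{crit} reduces to $\ell_-^2\geq\psi$. Thus comparison holds, and is strict, exactly when
\begin{equation}\label{Tstar}
T\leq T^*:=\inf\{\tau>0:\ \ell_-^2(\tau)<\psi(\tau)\}.
\end{equation}
For $0<\tau<T^*$, \eqref{psi} and \eqref{ell} give
\[
\dot\psi\geq\frac{\delta-\ell_-^2}c=\gamma\Lambda\ell_-\geq\gamma\sqrt\psi .
\]
Hence $\gamma\tau/2\leq\sqrt\psi\leq\ell_-\leq\sqrt\delta$. By Lemma 4.1, $T^*<\infty$. This proves (ii).

We have $\lambda_-^2>1/3$ exactly when $2+\gamma<\sqrt3+1/\sqrt3$, that is, when $\gamma<\gamma^*$. So \eqref{exp} proves (iii) for $\gamma\neq\gamma^*$. For $\gamma=\gamma^*$ it gives $\ell_-^2-\psi=\alpha\tau^3/6+O(\tau^4)$, which settles the case $\alpha\neq0$.

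\emph{Step 5: $\Delta>0$, $\gamma=\gamma^*$ and $\alpha=0$.} Put $w_i=Q_i+C^2S_i$ and $\bar w=2w_1+w_2$. Then $\mu=-\bar w\tau+O(\tau^2)$. Up to $O(\tau^4)$, \eqref{abc} gives
\[
a=\frac{w_2}3\tau^3,\qquad b=\tau-\frac{w_1+w_2}3\tau^3,\qquad c=\tau-\frac{\bar w}3\tau^3 .
\]
Inserting these in \eqref{psi} and \eqref{ell}, we find, up to $O(\tau^5)$,
\[
\delta=\tau^2-\frac{\bar w}3\tau^4,\qquad\psi=\frac{\tau^2}3-\frac{\bar w}{45}\tau^4,\qquad
\ell_-^2=\frac{\tau^2}3+\Big(\frac{\bar w}9-\frac{2w_1}{3\sqrt3}\Big)\tau^4 .
\]
Therefore
\[
\ell_-^2-\psi=\frac2{15}\Big[w_2-\Big(\frac5{\sqrt3}-2\Big)w_1\Big]\tau^4+O(\tau^5).
\]
Since $\Delta>0$, we have $w_2<\gamma^*w_1$, and the bracket is negative. So $T^*=0$.
\end{proof}

\subsection{Deterministic terminal values}

When comparison fails, the goal $\xi=\mathbf 1_{\{\rho<0\}}$ has a negative reserve. One might suspect that the failure is confined to rare events. The next result shows that it is not.

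\begin{theorem}
Let {\bf (L1)} hold with constant coefficients.

{\rm(i)} If $\Delta\leq0$, then $V(1)>0$ for every $T$.

{\rm(ii)} Fix all data except $Q_2$ and $T$, with $C\neq0$ and $Q_1,S_1,S_2>0$. For every sufficiently small $Q_2\geq0$, the function $T\mapsto V(1)$ takes both positive and negative values on every half-line $[T_0,\infty)$.
\end{theorem}
\begin{proof}
The mean $\bar v=\E v$ solves $\bar v'=(AI-\bQ\Pi)\bar v$, and $V(1)=\bar v_2(T)$.

(i) By \eqref{H}, $\dot H_Q=\mu H_Q-C^2\Delta\delta/D$. Hence $bQ_2-aQ_1\geq H_Q\geq0$. The linear system for $(-\bar v_1,\bar v_2)$ has off-diagonal coefficients $cQ_1$ and $bQ_2-aQ_1$, which are nonnegative. As $-\bar v_1(0)\geq0$ and $\bar v_2(0)>0$, we get $\bar v_2(T)>0$.

(ii) Take $0\leq Q_2<Q_1S_2/S_1$. The positive constants $K,k_0$ below depend neither on $Q_2$ nor on $T$. By Lemma 4.1, $a,b,c,D,|\mu|\leq K$. Then \eqref{abc} gives
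\[
\dot b\geq1-Kb,\qquad\dot c\geq1-Kc,\qquad\dot a\geq\frac{C^2S_2}Kb^2-Ka .
\]
So $a,c\geq k_0$ for $\tau\geq1$. If also $Q_2\leq Q_1k_0/(4K)$, then for $\tau\geq1$ and all angles,
\[
\Phi_Q\geq Q_1k_0-2KQ_2\geq Q_1k_0/2 .
\]
The angle $\bar\theta$ of the nonzero vector $\bar v$ solves $\bar\theta'=-\Phi_Q(t,\bar\theta)$ and starts in $(-\pi/2,0]$. Its terminal value is continuous in $T$, and by the last bound it tends to $-\infty$ as $T\to\infty$. The claim follows from $V(1)=|\bar v(T)|\cos\bar\theta(T)$.
\end{proof}

\section{Application in finance}

We return to the consumption game of \cite[Section 5]{ZS19}. Two agents hold a joint portfolio in a bond with constant interest rate $r$ and a stock with constant market price of risk $\vartheta$. They consume at real-valued rates $u_1,u_2$, a negative rate being a contribution, and they must deliver $\xi$ at time $T$. If $z$ is the amount in the stock times its volatility, their wealth satisfies
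\begin{equation}\label{wealth}
-dy=(-ry-\vartheta z+u_1+u_2)\,dt-z\,dW,\qquad y(T)=\xi .
\end{equation}
In \cite{ZS19} this is solved as the case $Q_i=S_i=0$ of \eqref{state}--\eqref{cost}. Then $v_2$ is a positive stochastic exponential, so $V$ is an arbitrage-free price: every nonzero goal $\xi\geq0$ has $V(\xi)>0$.

Now let both agents dislike risky positions, and let agent $i$ discount at the rate $\beta_i\in\R$:
\begin{equation}\label{fincost}
J_i=\frac12\E\bigg\{\int_0^Te^{-\beta_it}\big[R_i^0u_i^2+S_i^0z^2\big]dt+G_iy(0)^2\bigg\},
\end{equation}
with constants $R_i^0,S_i^0>0$ and $G_i\geq0$. The outcome depends neither on these constants nor on the horizon.

\begin{theorem}
Consider the game \eqref{wealth}--\eqref{fincost} with $\vartheta\neq0$ and any $T>0$. If $\beta_2\geq\beta_1$, strict comparison holds, and $V$ is an arbitrage-free price. If $\beta_2<\beta_1$, there is a goal with $0\leq\xi\leq1$ and $V(\xi)<0$.
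\end{theorem}
\begin{proof}
Assumptions {\bf (L1)} and {\bf (L2)} hold, with $A=-r$, $C=-\vartheta$, $Q_i=0$, $S_i=S_i^0e^{-\beta_it}$ and $N_i=e^{\beta_it}/R_i^0$. Put $\varepsilon=\beta_2-\beta_1$ and $\nu=N_1/N_2$. Then $\kappa=0$, $\sigma'=\varepsilon\sigma$, $\dot\nu=\varepsilon\nu$, and
\begin{equation}\label{finTheta}
\Theta_\pm=\varepsilon\ell_\pm+N_2(\nu-\omega).
\end{equation}

Let $\varepsilon<0$. By \eqref{abc}, $H=c(\omega-\nu)=b-\sigma a-\nu c$ satisfies
$\dot H=\mu H+\varepsilon(\sigma a-\nu c)$. For small $\tau>0$ we have $\sigma a<\nu c$, because $a=O(\tau^3)$. There $H>0$, so $\omega>\nu$ and $\Theta_\pm<0$. By Theorem 3.2 comparison fails, and we take $\xi=\mathbf 1_{\{\rho<0\}}$.

Let $\varepsilon\geq0$. The function $b-\sigma a$ has $\tau$-derivative $\mu(b-\sigma a)+N_1+\varepsilon\sigma a$, so $\omega>0$. This gives the first condition in \eqref{crit}. By \eqref{ell}, $\ell_\pm\geq\sigma a$. In view of \eqref{finTheta}, it suffices to prove that
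\[
\chi:=\nu-\omega+\frac{\varepsilon\sigma a}{N_2}\geq0 .
\]
Introduce the constant $\tilde N=N_1S_1>0$ and the scaled variables
\[
\tilde a=\sigma S_1a,\qquad\tilde b=S_1b,\qquad\tilde c=S_2c,\qquad\tilde\delta=S_1^2\delta=\tilde b^2+\tilde a\tilde c .
\]
Then $0\leq\tilde a\leq\tilde b$ and $D=1+2\tilde b+\tilde c+\tilde\delta$. By \eqref{omega}, $c\dot\omega=N_2\chi$. Also $\sigma/N_2$ is a constant multiple of $e^{-\beta_1t}$. Using \eqref{abc}, we get
\begin{align}
\dot\chi&=-\frac{N_2}c\chi+\frac\varepsilon{N_2S_1}\bigg[\tilde N+(\beta_1-2r)\tilde a+\vartheta^2\frac{\tilde a+\tilde\delta}D\bigg],\label{chi}\\
\frac{d\tilde b}{d\tau}&=\tilde N+(\beta_1-2r)\tilde b+\vartheta^2\frac{\tilde b+\tilde\delta}D .\label{bt}
\end{align}
Direct expansion gives the two identities
\[
(1+\tilde a)(\tilde a+\tilde\delta)-\tilde aD=(\tilde b-\tilde a)^2,\qquad
\tilde bD-(1+\tilde b)(\tilde b+\tilde\delta)=\tilde c\,(\tilde b-\tilde a),
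\]
whose right sides are nonnegative. Let
\[
f(x)=\tilde N+(\beta_1-2r)x+\frac{\vartheta^2x}{1+x}.
\]
By the first identity, the bracket in \eqref{chi} is at least $f(\tilde a)$. By the second identity and \eqref{bt}, $d\tilde b/d\tau\leq f(\tilde b)$. Since $\tilde b$ starts at $0$ and $f(0)>0$, it stays below the first positive zero of $f$, if there is one. As $0\leq\tilde a\leq\tilde b$, it follows that $f(\tilde a)>0$. Thus $\dot\chi\geq-N_2\chi/c$ for $\tau>0$. So $\chi$ increases in $\tau$ wherever it is negative. Since $\chi\to0$ as $\tau\to0$, we conclude that $\chi\geq0$. Theorem 3.2 gives strict comparison.
\end{proof}

The market itself has no arbitrage. When $V(\xi)<0$ for a goal $\xi\geq0$, the agents start in debt and cover both the debt and the goal by their own contributions. The arbitrage is available to anyone who can buy $\xi$ from them at the reserve. By Proposition 3.1, it disappears if they move simultaneously. By Theorem 5.1, it also disappears if the less patient agent leads.

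\section{Concluding Remarks}

For scalar LQ games of BSDEs under {\bf (L1)}, the comparison theorem survives simultaneous play but can be destroyed by commitment. The reason is that the leader needs a second backward variable, which makes the pricing kernel one coordinate of a planar diffusion. Under {\bf (L2)}, the noise moves this diffusion freely between the eigendirections of $\bS\Pi$, and comparison holds exactly when these directions stay real and distinct and the drift never crosses them outward. We have made this condition explicit for constant coefficients and for a consumption game with two discount rates.

The argument uses a single Brownian motion and deterministic coefficients. We have not treated several sources of noise, random coefficients, or time-dependent $C$ and $S_i$ which vanish at some times. It would also be interesting to know when comparison holds within the smaller class of goals that depend only on $W(T)$.

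\end{document}
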